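# Resolution Laws for LLM Judges: From Repeated Calls to Voting Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

An LLM judge can be audited with a few calls for each prompt and candidate order, and the audit can then guide the choice of a voting strategy. Two calls per cell separate prompt dependence from call noise. We determine how much these calls, and each further repeat, reveal about votes that use more calls than the audit. With $R$ calls in each of $L$ prompt–order cells and unlimited items, the distribution of the mean gold probability is resolved at scale $L^{-R/(R+1)}$ and no finer. For every continuous score of this mean, we characterize the unavoidable forecast error by an explicit modulus of smoothness, with constants independent of the score and of $L$. The accuracy of a $B$-call majority over random cells can be forecast precisely when $B\ll L^{2R/(R+1)}$. For votes balanced over all cells, matching bounds show how the error depends on call variation. We also give the minimax Wasserstein rate for all numbers of items, cells, and repeats. The exponent differs from that of binomial mixtures, where only the total number of calls matters. The lower bounds come from an averaging argument that turns a constraint in each cell into a constraint on the sum of all cells.

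## 1 Introduction

Take two judges and a grid of $L$ prompt–order cells. The first judge returns the gold verdict with probability $1/2+\varepsilon$ in every cell. The second is deterministic within each cell, and on a random item its cells are independently correct with probability $1/2+\varepsilon$. With one call per cell, their data have the same distribution. Yet a long majority vote is almost always correct for the first judge, and correct about half the time for the second when $\varepsilon\ll L^{-1/2}$. A second call in each cell exposes this difference. Does it determine the accuracy of the vote, and what do a third and a fourth call add?

Feng et al. (2026) use this crossed design to connect judge variability to decision quality. They estimate four variance components from two calls per cell and show that these components alone do not determine accuracy. They also give unbiased forecasts for votes on distinct cells, and a collision criterion for comparing designs in squared error. This leaves open what can be learned about a vote that may use a cell more often than the measurement did. Unbiased forecasts then cease to exist, and the question is how small the error can be made.

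We answer this question with matching bounds. Every additional repeat changes the exponent.

**Table 1.** Limits with unlimited items and fixed $R$. A vote can be forecast with vanishing worst-case error when its size is of smaller order than the entry, and no longer at that order. $V$ is the total call variance over the cells.

| | $R=1$ | $R=2$ | $R=3$ | General $R$ |
|---|---|---|---|---|
| Resolution of the mean gold probability | $L^{-1/2}$ | $L^{-2/3}$ | $L^{-3/4}$ | $L^{-R/(R+1)}$ |
| Calls in a majority over random cells | $L$ | $L^{4/3}$ | $L^{3/2}$ | $L^{2R/(R+1)}$ |
| Calls per cell, beyond $R$, in a balanced majority | none | $V^{1/3}$ | $V^{1/2}$ | $V^{(R-1)/(R+1)}$ |
| Calls in pass@$B$ over random cells | $L$ | $L$ | $L$ | $L$ |

**Relation to existing work.** When all $\ell$ calls on an item share one success probability, the data form a binomial mixture. With $N$ items, its minimax Wasserstein rate is $N^{-1/2}+(\ell\log N)^{-1/2}+\ell^{-1}$ (Tian et al., 2017; Vinayak et al., 2019; Musco et al., 2025; Liu, 2027, for the full range). In that model, Liu (2026) bounds voting accuracy from two calls, and Lin et al. (2026) give minimax rates for threshold metrics. Lin et al. also treat weighted votes of several models, with a rate in the number of answers per model. We let the number of cells grow and give each its own unknown probability.

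The duality between moment matching and polynomial approximation is standard (Lepski et al., 1999; Cai and Low, 2011; Wu and Yang, 2016). Here it leads to polynomials in $L$ variables with degree at most $R$ in each. For $L=1$, our approximation theorem is a form of Whitney's (1957). For $R=1$, its lower bound follows from the strong converse inequality for Bernstein polynomials (Knoop and Zhou, 1994; Totik, 1994). To our knowledge, the law for $R\ge2$ and growing $L$ is new.

**Contributions.**

*Resolution.* We determine the unavoidable forecast error for each continuous score of the mean gold probability (Theorem 1).

*Decision value.* We determine that error for balanced majorities with any tie credit, and identify when consistent forecasts are possible from finitely many items (Theorem 2).

*Measurement design.* We give the minimax rate for the whole distribution, with absolute constants in $N$, $L$, and $R$ (Theorem 3).

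## 2 Response Tables and Finite-Call Forecasts

Crossing $K$ prompts with two orders gives $L=2K$ cells. We allow any $L\ge1$. An item has a *table* $p\in[0,1]^L$, where $p_a$ is the probability that a call in cell $a$ returns the gold verdict. Write

$$
\bar p=\frac1L\sum_a p_a,\qquad v(p)=\sum_a p_a(1-p_a).
$$

For binary verdicts, $2\bar p-1$ is the gold margin of Feng et al., and $2v(p)/L$ is their call component $U_{\rm call}$.

The tables of $N$ items are drawn independently from an unknown law $\mu$ on a compact class $\mathcal T$. For each item we observe conditionally independent counts $X_a\sim\operatorname{Bin}(R,p_a)$, with $R\ge1$. A deployment has expected score $F(p)$, a continuous function of the table. Its minimax forecast error is

$$
\mathcal M_N(F,\mathcal T)=\inf_{\widehat A}\sup_\mu\ \mathbb E\Big|\widehat A-\int F\,d\mu\Big|.
$$

Our upper bounds use only gold counts, and our lower bounds use only two verdict categories. Recording ties and invalid outputs separately therefore changes neither.

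Throughout, $r=R+1$. Constants $c,C>0$, including those implicit in $\asymp$, depend only on $R$ unless called absolute.

**What unlimited items reveal.** Let $\mathcal P$ be the real polynomials of degree at most $R$ in each $p_a$. Define the *forecast floor*

$$
\mathcal E(F,\mathcal T)=\inf_{Q\in\mathcal P}\ \max_{p\in\mathcal T}|F(p)-Q(p)|.
$$

The standard duality takes the following form.

**Proposition 1 (Forecast floor).** *There are two laws on $\mathcal T$ whose calls have the same distribution and whose mean scores differ by $2\mathcal E(F,\mathcal T)$. Moreover, $\mathcal M_N\ge\mathcal E$ for every $N$, and $\mathcal M_N\to\mathcal E$ as $N\to\infty$.*

These two judges have the same single-call accuracy. For binary verdicts and $R\ge2$, they also have the same average variance components. No procedure that makes at most $R$ calls per cell can distinguish them, even adaptively.

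## 3 Each Repeat Changes the Resolution Exponent

Suppose each deployment call picks its cell independently and uniformly. Any score of the number of gold votes then has expectation $f(\bar p)$ for some continuous $f$. Losses based on the gold margin have the same form. Write $\mathcal E(f)$ for the floor of $f(\bar p)$ over all tables.

Let $\Delta_h^rf(x)=\sum_{j=0}^r(-1)^{r-j}\binom rj f(x+jh)$, and define

$$
\omega(f)=\sup\Big\{\big|\Delta_h^rf(x-rh/2)\big|:\ h>0,\ \ h^r\le \frac{x(1-x)}{L^R},\ \ x\pm \frac{rh}2\in[0,1]\Big\},
$$

$$
\mathcal K(f)=\inf_g\Big\{\|f-g\|_\infty+L^{-R}\,\big\|x(1-x)g^{(r)}\big\|_\infty\Big\}.
$$

The infimum is over $g$ with $g^{(R)}$ locally absolutely continuous on $(0,1)$.

**Theorem 1 (Resolution law for every score).** *For all $R,L\ge1$ and every continuous $f:[0,1]\to\mathbb R$,*

$$
\mathcal E(f)\asymp\omega(f)\asymp\mathcal K(f).
$$

*The constants do not depend on $L$ or $f$.*

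Thus the measurement resolves scores near $x$ at scale $\{x(1-x)\}^{1/(R+1)}L^{-R/(R+1)}$.

**Where the exponent comes from.** Put $y=\sum_ap_a$. The powers $y,\dots,y^R$ have unbiased estimates. In $y^r$, the only missing term is $\sum_ap_a^r$, which is uncertain by an amount of order $L$. This suggests a resolution of $L^{1/r}$ for $y$.

The usual construction, with independent moment-matched cells, spreads $y$ over a range of order $\sqrt L$. For $R\ge2$, this spread hides the effect. Our proof instead averages over the composition of the table while holding $y$ fixed.

**Proposition 2 (Three decision scores).** *Let $B\ge R+1$.*

1. *The absolute margin $f(x)=|2x-1|$ has $\mathcal E(f)\asymp L^{-R/(R+1)}$.*
2. *For odd $B$, majority accuracy $f(x)=\Pr\{\operatorname{Bin}(B,x)>B/2\}$ has $\mathcal E(f)\asymp\min\{1,B^{(R+1)/2}L^{-R}\}$.*
3. *Pass@$B$, $f(x)=1-(1-x)^B$, has $\mathcal E(f)\asymp\min\{1,(B/L)^R\}$.*

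Each repeat extends the range of majority forecasts by a power of $L$. For pass@$B$, a fixed number of repeats lowers the error but leaves the range linear in $L$.

## 4 From Resolution to Balanced Votes

A balanced deployment makes $m$ calls in every cell, so it uses all prompts and both orders equally. Let $B=mL$, let $S$ be the number of gold votes, and give credit $\tau\in[0,1]$ to a tie:

$$
F_m(p)=\Pr(S>B/2)+\tau\Pr(S=B/2).
$$

For binary verdicts, $\tau=0$ is the strict rule and $\tau=1/2$ is the fair-coin rule. If $m\le R$, then $F_m\in\mathcal P$ and the floor is zero. For $m>R$, the answer depends on call variation. Let $\mathcal T_V=\{p:v(p)\ge V\}$.

**Theorem 2 (Forecasting a balanced vote).** *There is $V_0=V_0(R)$ such that the following holds. Let $m\ge R+1$, $V_0\le V\le L/8$, and*

$$
\kappa=\min\left\{1,\ \frac{m^{(R+1)/2}}{V^{(R-1)/2}}\right\}.
$$

*Then $\mathcal E(F_m,\mathcal T_V)\asymp\kappa$, and for every $N\ge2$,*

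$$
c\big(\kappa+N^{-C/m}\big)\le\mathcal M_N(F_m,\mathcal T_V)\le C\big(\kappa+N^{-cV/(Lm)}\big).
$$

*In particular, if $R$ is fixed and $V/L$ is bounded below, the minimax error tends to zero if and only if*

$$
m=o\big(L^{(R-1)/(R+1)}\big)\quad\text{and}\quad m=o(\log N).
$$

**A collision criterion for accuracy.** The ratio in $\kappa$ equals $Vm^r/(mV)^{r/2}$. Its numerator is, up to constants, the number of $r$-tuples of deployment calls that share a cell, weighted by the variance of that cell. Its denominator is the $r$th power of the standard deviation of the vote. Feng et al. use pair collisions to decide whether one call permits an unbiased comparison in squared error. Here $(R+1)$-fold collisions give the size of the unavoidable error in accuracy.

**Repeats and repeatability.** One call per cell leaves a constant error for every repeated balanced vote. Two calls leave an error of order $\min\{1,m^{3/2}V^{-1/2}\}$. For fixed $m$ and $V/L$, a number of items polynomial in $L$ reaches the floor.

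The tables that prove the lower bound on the floor have $v(p)\le2V$. Hence, down to $V=V_0$, a more repeatable judge can be harder to forecast, because its vote is decided by fewer uncertain cells.

## 5 Items, Repeats, and Measurement Design

Let $\Lambda_\mu$ be the law of $\bar p$ across items. Estimating it in the Wasserstein distance $W_1$ forecasts all Lipschitz scores at once.

**Theorem 3 (Minimax rate).** *For all $N\ge2$ and $L,R\ge1$, with absolute constants,*

$$
\inf_{\widehat\Lambda}\sup_\mu\ \mathbb E\,W_1(\widehat\Lambda,\Lambda_\mu)\ \asymp\ \frac1{\sqrt N}+\frac1{\sqrt{LR\log N}}+\frac1{R\,L^{R/(R+1)}}.
$$

At $L=1$, this is the known binomial rate. For general $L$, the first two terms are those of $LR$ identically distributed calls. The third is larger than its binomial counterpart by the factor $L^{1/(R+1)}$. It exceeds the second term once $\log N>RL^{(R-1)/(R+1)}$.

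**The cost of a fixed grid.** If each of the $LR$ measurement calls instead picks its cell at random, the total count is $\operatorname{Bin}(LR,\bar p)$ and the binomial rate applies. With unlimited items, the crossed design therefore loses a factor of order $L^{1/(R+1)}$ for this target. The loss is bounded exactly when $R$ is at least of order $\log L$.

## 6 Conclusion

Two calls per cell suffice for variance components, but decision quality continues to benefit from every further repeat. The benefit follows one resolution law, $L^{-R/(R+1)}$. It determines the forecast floor for every continuous score of the mean gold probability, and the same scale governs balanced majorities.

**Limitations and future work.** The results are worst-case statements for independent calls and equally weighted cells. They do not cover plurality rules that depend on how non-gold votes divide. The constants in Theorems 1 and 2 are not optimized and may be large. In Theorem 2, the exponents of $N$ agree only up to a constant factor, and only when $V/L$ is bounded below.

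# Supplementary Material

Write $\ell=LR$, $(x)_j=x(x-1)\cdots(x-j+1)$, and $\mathsf e_R(z)=\sum_{j=0}^Rz^j/j!$. For a polynomial $Q$ of degree at most $R$ in each cell, $\widehat Q$ denotes the unbiased estimate obtained by replacing each $p_a^j$ with $(X_a)_j/(R)_j$.

## A Moment Matching

The arguments in this section are standard.

### A.1 Proof of Proposition 1

Suppose $\mathcal E>0$, since otherwise two equal laws suffice. The Hahn–Banach and Riesz theorems give a signed measure on $\mathcal T$ of total variation one that annihilates $\mathcal P$ and integrates $F$ to $\mathcal E$. Since $1\in\mathcal P$, it equals $(\mu^+-\mu^-)/2$ for probability laws $\mu^\pm$.

The probability of each call pattern belongs to $\mathcal P$. The two laws therefore give the same data distribution, and $\mathcal M_N\ge\mathcal E$. Conversely, the average of $\widehat Q$ over items has error at most $\max_{\mathcal T}|F-Q|+N^{-1/2}\max|\widehat Q|$. ∎

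### A.2 Finite-sample lower bounds

If $F$ takes two values at least $1/2$ apart on $\mathcal T$, mixing those tables with weights $1/2\pm c/\sqrt N$ gives

$$
\mathcal M_N\ge cN^{-1/2} \tag{S1}
$$

with an absolute constant, even when the tables are observed.

**Proposition S1 (Constant tables).** *Let $k=\lceil\log_2(2N)\rceil\le\ell$, $D=\sqrt{k/(16e\ell)}$, and $I=[1/2-D,1/2+D]\subset[1/4,3/4]$. Suppose $\mathcal T$ contains the constant tables with values in $I$. If $\eta$ is the uniform distance on $I$ from $F(x,\dots,x)$ to the polynomials of degree at most $k$, then $\mathcal M_N\ge\eta/2$.*

*Proof.* The same duality gives laws $\nu^\pm$ on $I$ with $k$ matching moments and mean scores $2\eta$ apart. Code the calls as signs $Y_1,\dots,Y_\ell$. Relative to fair signs, the likelihood ratio at $x$ is $\prod_i\{1+(2x-1)Y_i\}$. The squared $L^2$ distance between the two mixture ratios is

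$$
\sum_{j>k}\binom\ell j\Big(\int(2x-1)^j\,d(\nu^+-\nu^-)\Big)^2
\le4\sum_{j>k}\Big(\frac{4e\ell D^2}{j}\Big)^j\le\frac43\,4^{-k}.
$$

The total variation distance is thus at most $2^{-k}$ for one item and $1/2$ for $N$ items. The two-point bound for absolute loss gives $\mathcal M_N\ge\eta/2$. ∎

## B The Resolution Law: Proofs

### B.1 Averaging at a fixed sum

Let $F$ and $\mathcal T$ be invariant under permutations of the cells. Fix an integer $n\ge1$ and numbers $b\ge0$, $\epsilon>0$ with $b+r\epsilon\le1$. Put

$$
M=n^r,\qquad k_0=r^2M,\qquad J=2r^2M.
$$

Choose $J\le L$ *active* cells and freeze the others. An active cell is at *level* $j\in\{0,\dots,r\}$ if its probability is $b+j\epsilon$. Assume that every assignment of levels gives a table in $\mathcal T$.

For an integer $k\in[k_0,k_0+rn]$ and $w=(w_2,\dots,w_r)\in\{0,\dots,M\}^{r-1}$, define $p(k,w)$, up to permutation, by placing

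- $w_j$ active cells at level $j$, for $2\le j\le r$;
- $k-\sum_jjw_j$ active cells at level 1;
- the remaining active cells at level 0.

This is possible because $\sum_jjw_j\le k_0\le k\le J$. The active probabilities sum to $Jb+k\epsilon$, whatever the value of $w$.

If $k\le k_0+r(n-1)$, some active cell is at level 0. Moving it to level $j$ gives $p(k+j,w+\mathbf 1_j)$, where $\mathbf 1_j$ is the unit vector of coordinate $j$ and $\mathbf 1_0=\mathbf 1_1=0$. With $c_j=(-1)^{r-j}\binom rj$, put

$$
\Theta(k)=\operatorname*{avg}_{w\in\{0,\dots,M-1\}^{r-1}}\ \sum_{j=0}^rc_j\,F\big(p(k+j,w+\mathbf 1_j)\big).
$$

The inner sum is an $r$th difference of $F$ in a single cell. Finally, let $\phi_i$ be the coefficient of $z^i$ in $(1+z+\dots+z^{n-1})^r$. These coefficients are nonnegative and sum to $n^r$.

**Proposition S2 (Averaging inequality).**

$$
\Big|\sum_{i=0}^{r(n-1)}\phi_i\,\Theta(k_0+i)\Big|\le3\cdot2^r\,\mathcal E(F,\mathcal T).
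$$

*Proof.* Let $Q\in\mathcal P$ satisfy $|F-Q|\le\eta$ on $\mathcal T$. After averaging over permutations, we may assume that $Q$ is symmetric. Its $r$th difference in one cell vanishes, so replacing $F$ by $F-Q$ leaves $\Theta$ unchanged.

Let $E(k)$ be the average of $(F-Q)(p(k,w))$ over the same box of $w$. Then $|E(k)|\le\eta$. Shifting the box by $\mathbf 1_j$ replaces at most a fraction $1/M$ of its points, and so changes the average by at most $2\eta/M$. Since $\sum_j|c_j|=2^r$,

$$
|\Theta(k)-\Delta_1^rE(k)|\le2^{r+1}\eta/M.
$$

The identity $(z-1)^r(1+\dots+z^{n-1})^r=(z^n-1)^r$ gives

$$
\sum_i\phi_i\,\Delta_1^rE(k_0+i)=\Delta_n^rE(k_0),
$$

which has absolute value at most $2^r\eta$. The sum in the proposition is therefore at most $2^r\eta+n^r2^{r+1}\eta/M=3\cdot2^r\eta$ in absolute value. ∎

### B.2 The lower bound $\omega(f)\le C\mathcal E(f)$

Put $G(y)=f(y/L)$ on $[0,L]$. We claim that

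$$
|\Delta_h^rG(y)|\le3\cdot2^r\,\mathcal E(f) \tag{S2}
$$

in each of two cases:

(a) $0<h\le1/r$ and $[y,y+rh]\subset[0,L]$;

(b) $0<h\le n/r$ and $\min(y,L-y)\ge2r^2n^r$, for an integer $n\ge1$.

In case (a), freeze $L-1$ cells with sum $\min(y,L-1)$ and vary the last cell. The resulting $r$th difference annihilates $\mathcal P$, which gives the bound.

In case (b), apply Proposition S2 with $b=0$ and $\epsilon=h/n$. Give the frozen cells the sum $y-k_0\epsilon\in[0,L-J]$. Then $\Theta(k_0+i)=\Delta_\epsilon^rG(y+i\epsilon)$, and the weighted sum equals $\Delta_h^rG(y)$.

Now take a difference appearing in $\omega(f)$, centered at $x$, and let $d=L\min(x,1-x)$. As a difference of $G$, it has step $H\le d^{1/r}$. By the polynomial identity above, it is a sum of $(8r)^r$ differences of step $H/(8r)$, all with nodes in the original interval.

Note that $(4r^2)^{1/r}\le4$. If $d\le4r^2$, then $H/(8r)\le1/r$ and case (a) applies.

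If $d>4r^2$, then $rH/2\le r\sqrt d/2\le d/2$, so every node is at distance at least $d/2$ from $0$ and $L$. Take $n=\lfloor(d/(4r^2))^{1/r}\rfloor\ge d^{1/r}/8$. Then $H/(8r)\le n/r$ and case (b) applies.

In both cases, $\omega(f)\le3(16r)^r\mathcal E(f)$.

### B.3 Approximating a truncated power

**Proposition S3 (Localized approximation).** *For $s\ge1$, put $\delta=s^{1/r}$. There is $Q_s\in\mathcal P$, continuous in $s$, such that every table with $y=\sum_ap_a$ satisfies*

$$
\big|Q_s(p)-(s-y)_+^R\big|\le C\,\delta^R\big(1+|y-s|/\delta\big)^{-2}.
$$

*Proof.* Put $\lambda=1/(64s)$, $u=1/(64\delta)$, and $z=\lambda+it$. Laplace inversion gives

$$
(s-y)_+^R=\frac{R!}{2\pi}\int_{\mathbb R}z^{-r}e^{z(s-y)}\,dt.
$$

Fix a smooth function $\psi$ equal to one on $[-1,1]$ and supported in $[-2,2]$. Define

$$
Q_s(p)=\operatorname{Re}\frac{R!}{2\pi}\int_{\mathbb R}\psi(t/u)\,z^{-r}e^{zs}\prod_a\mathsf e_R(-zp_a)\,dt.
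$$

This belongs to $\mathcal P$ and is continuous in $s$.

The derivative of $e^\zeta\mathsf e_R(-\zeta)$ is $e^\zeta(-\zeta)^R/R!$. Hence $|e^\zeta\mathsf e_R(-\zeta)-1|\le2|\zeta|^r$ for $|\zeta|\le1$, and

$$
H(\zeta)=\zeta^{-r}\Big\{\prod_ae^{\zeta p_a}\mathsf e_R(-\zeta p_a)-1\Big\}
$$

is entire. Use $p_a^r\le p_a$ and $e^x-1\le xe^x$. For $|\zeta|\le4u$, these give

$$
|H(\zeta)|\le2y\exp\{2(4u)^ry\}\le2y\,e^{\lambda y/2}.
$$

If $|t|\le2u$, then $|z|\le3u$. Cauchy's estimate on a disc of radius $u$, together with $ye^{-\lambda y/2}\le Cs\le Cu^{-r}$, yields

$$
e^{\lambda(s-y)}|H^{(j)}(z)|\le Cu^{-r-j},\qquad j=0,1,2.
$$

The approximation error is $\operatorname{Re}\frac{R!}{2\pi}\int e^{it(s-y)}W(t)\,dt$, where

$$
W(t)=e^{\lambda(s-y)}\Big[\psi(t/u)H(z)-\{1-\psi(t/u)\}z^{-r}\Big].
$$

The second term is supported on $|t|\ge u$, and $e^{\lambda(s-y)}\le e^{1/64}$. Thus $\int|W^{(j)}|\le Cu^{-R-j}$ for $j=0,2$. Bounding the integral directly, and again after two integrations by parts, gives an error of at most $Cu^{-R}\min\{1,(u|y-s|)^{-2}\}$. ∎

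### B.4 Completing the proof of Theorem 1

Let $g$ be admissible in $\mathcal K(f)$, with $A=L^{-R}\|x(1-x)g^{(r)}\|_\infty<\infty$. Then $G(y)=g(y/L)$ satisfies $|G^{(r)}(s)|\le2A/\min(s,L-s)$ almost everywhere. Taylor's formula at $L/2$ reads

$$
G(y)=P(y)+\frac{(-1)^r}{R!}\int_0^{L/2}G^{(r)}(s)(s-y)_+^R\,ds+\frac1{R!}\int_{L/2}^LG^{(r)}(s)(y-s)_+^R\,ds,
$$

and extends continuously to the endpoints. Here $\deg P\le R$, so $P(\sum_ap_a)\in\mathcal P$.

In the first integral, discard $s<1$. This costs at most $2A\int_0^1s^{R-1}ds\le2A$. For $s\ge1$, replace $(s-y)_+^R$ by $Q_s(p)$. The result belongs to $\mathcal P$, and the error is at most

$$
CA\int_1^\infty\frac{s^{1/r}}{(s^{1/r}+|y-s|)^2}\,ds.
$$

Outside $[y/2,2y]$ we have $|y-s|\ge s/2$, so the integrand is at most $4s^{-3/2}$. Inside that interval, $s^{1/r}$ is within a factor two of $y^{1/r}$, so this part is also bounded by a constant. The second integral is handled by replacing each $p_a$ with $1-p_a$.

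Therefore $\mathcal E(f)\le\|f-g\|_\infty+CA$, which gives $\mathcal E(f)\le C\mathcal K(f)$.

Theorem 2.1.1 of Ditzian and Totik (1987), with weight $\varphi(x)=\{x(1-x)\}^{1/r}$, states that for $0<t\le t_0(r)$,

$$
\inf_g\big\{\|f-g\|_\infty+t^r\|\varphi^rg^{(r)}\|_\infty\big\}\le C\sup_{0<h\le t}\ \sup_x\big|\Delta^r_{h\varphi(x)}f\big(x-rh\varphi(x)/2\big)\big|,
$$

where all nodes must lie in $[0,1]$. By monotonicity, this extends to $t\le1$ with a larger constant. Taking $t=L^{-R/r}$ gives $\mathcal K(f)\le C\omega(f)$. With Section B.2, this closes the chain of inequalities. ∎

### B.5 Proof of Proposition 2

We use $\mathcal E(f)\le1$, the choice $g=f$ in $\mathcal K$, and the mean value formula $\Delta_h^rf=h^rf^{(r)}(\xi)$ for smooth $f$.

*Margin.* The Lipschitz property gives $\omega(f)\le CL^{-R/r}$. A difference with step $h=cL^{-R/r}$ and second node at $1/2$ has absolute value $4h$.

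*Majority.* With $n=(B-1)/2$ and $\xi=2x-1$, we have $f'(x)=c_B(1-\xi^2)^n$, where $c_B\sim\sqrt{2B/\pi}$. On the circle $|\zeta-\xi|=n^{-1/2}$ we have $|1-\zeta^2|\le1+2/n$. Cauchy's estimate gives $\|f^{(r)}\|_\infty\le CB^{r/2}$, and hence the upper bound.

The functions $B^{-1/2}f'(1/2+z/\sqrt B)$ converge locally uniformly on $\mathbb C$ to $\sqrt{2/\pi}\,e^{-2z^2}$. So for large $B$, we have $|f^{(r)}|\ge cB^{r/2}$ on a subinterval of $[1/4,3/4]$ of length $c/\sqrt B$. The same holds for the finitely many remaining $B$, since $f$ has degree $B\ge r$. Take $h=c\min\{B^{-1/2},L^{-R/r}\}$ in $\omega$.

*Pass@$B$.* Here $|f^{(r)}(x)|=(B)_r(1-x)^{B-r}$. Thus $x(1-x)|f^{(r)}|\le CB^R$ everywhere, and $|f^{(r)}|\ge cB^r$ on $[0,1/B]$. For the lower bound, take center $1/(2B)$ and step $h=c\min\{B^{-1},(BL^R)^{-1/r}\}$. ∎

## C Balanced Votes: Proof of Theorem 2

We repeatedly use

$$
|1-x+xe^{it}|\le\exp\{-x(1-x)t^2/5\},\qquad 0\le x\le1,\quad|t|\le\pi. \tag{S3}
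$$

This follows from $|1-x+xe^{it}|^2=1-4x(1-x)\sin^2(t/2)$.

### C.1 Lower bound on the floor

Apply Section B.1 with

$$
n=\Big\lfloor\Big(\frac V{2r^2}\Big)^{1/r}\Big\rfloor,\qquad b=\frac12,\qquad\epsilon=\min\Big\{\frac1{4r},\frac{\sqrt{V/m}}{rn}\Big\}.
$$

Then $J\le V$ and $n\epsilon\ge c\min\{V^{1/r},\sqrt{V/m}\}$. Let $\Phi$ be the standard normal distribution function, and let $z_0\ge1$ exceed every real zero of $\Phi^{(r)}$.

Designate $\lceil6V\rceil\le L$ noisy cells, including the active ones. Set the other cells in pairs $(0,1)$, with one cell at $1/2$ if needed.

At least $5V$ noisy cells are frozen. Give them a common value in $[1/4,3/4]$ such that $\mathbb ES=B/2+2z_0\sqrt{mV}$ at $k=k_0$. This requires a total displacement from $1/2$ of $2z_0\sqrt{V/m}-k_0\epsilon$. For large $V_0$, its absolute value is at most $V$, so the choice is possible.

Whenever the active cells lie in $[1/2,3/4]$, we have $9V/8\le v(p)\le2V$. In particular, these tables lie in $\mathcal T_V$. As $k$ runs over $[k_0,k_0+rn]$, the mean of $S$ increases by at most $mrn\epsilon\le\sqrt{mV}$.

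Write $F_m=\mathbb E\,\Gamma(S)$, where $\Gamma(j)=\mathbf 1\{j>B/2\}+\tau\mathbf 1\{j=B/2\}$. Let $S'$ omit $r$ of the calls in cell $a$. Differentiation and Fourier inversion give

$$
\partial_a^rF_m=(m)_r\,\mathbb E\,\Delta_1^r\Gamma(S')
=(m)_r\sum_j\Delta_1\Gamma(j)\,\frac1{2\pi}\int_{-\pi}^{\pi}(e^{it}-1)^R\,\mathbb Ee^{it(S'-j)}\,dt.
$$

The weights $\Delta_1\Gamma(j)$ form a probability distribution on integers within one of $B/2$. Put $\sigma^2=\operatorname{Var}S'\in[mV,2mV]$ and substitute $t=\xi/\sigma$. By (S3), the integrand multiplied by $\sigma^R$ is dominated by $|\xi|^Re^{-\xi^2/5}$. The Lindeberg central limit theorem then shows that each integral, divided by $2\pi$, equals

$$
\sigma^{-r}\Big\{\Phi^{(r)}\Big(\frac{\mathbb ES'-j}{\sigma}\Big)+o(1)\Big\}.
$$

The error is uniform over $j$ and over all sums of independent Bernoulli variables as $\sigma\to\infty$.

For large $V_0$, the argument of $\Phi^{(r)}$ lies in $[z_0,2z_0+2]$. Hence $\partial_a^rF_m$ has one sign and magnitude at least $c(m/V)^{r/2}$ along every one-cell segment used in $\Theta$. The mean value formula and Proposition S2 give

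$$
3\cdot2^r\,\mathcal E(F_m,\mathcal T_V)\ge c\,(n\epsilon)^r(m/V)^{r/2}\ge c\kappa.
$$

### C.2 Upper bound on the floor

Assume $\kappa<1$, since otherwise the claim is immediate. This forces $R\ge2$.

The score is a convex combination of probabilities $\Pr(S>s_0)$ with $s_0\in\mathbb Z+1/2$, so it suffices to treat one such probability. With $\chi_t(x)=(1-x+xe^{it})^m$,

$$
\Pr(S>s_0)=\frac12+\frac1{2\pi}\int_0^\pi\frac{\operatorname{Im}\{e^{-its_0}\prod_a\chi_t(p_a)\}}{\sin(t/2)}\,dt.
$$

Let $q_t$ be the polynomial of degree at most $R$ that interpolates $\chi_t$ at $0,1/R,\dots,1$. For $mt\le1$ we have $|\chi_t|\ge7/8$ and $|\chi_t^{(r)}|\le(mt)^r$. The nodes include both endpoints, so the integral form of the interpolation remainder gives

$$
|q_t(x)/\chi_t(x)-1|\le x(1-x)(mt)^r. \tag{S4}
$$

Set $T_1=m^{-R/(R-1)}/10$. For $t\le T_1$ we have $mt\le1$ and $(mt)^r\le mt^2/10$. Writing $v=v(p)$, equations (S3) and (S4) yield

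$$
\Big|\prod_aq_t(p_a)-\prod_a\chi_t(p_a)\Big|\le v(mt)^re^{-mvt^2/10}.
$$

For $T\le T_1$, define $Q_T\in\mathcal P$ by replacing $\chi_t$ with $q_t$ and integrating only up to $T$. On $\mathcal T_V$, its error is at most

$$
C\int_0^\infty v(mt)^re^{-mvt^2/10}\frac{dt}t+C\int_T^\infty e^{-mVt^2/5}\frac{dt}t
\le C\kappa+C\,\frac{e^{-mVT^2/5}}{mVT^2}. \tag{S5}
$$

Since $mVT_1^2=\kappa^{-2/(R-1)}/100$, the choice $T=T_1$ gives error at most $C\kappa$.

### C.3 Upper bound with finitely many items

We may assume $\kappa<1$ and $(V/L)\log N\ge m$. Otherwise a constant forecast meets the bound.

The polynomial $q_t-1$ interpolates values of modulus at most $mt$ at fixed nodes. Hence $|\widehat q_t-1|\le Cmt$ for every count, and $\operatorname{Var}(\widehat q_t)\le C(mt)^2$. Also $|q_t|\le1+(mt)^2$ by (S4). Conditional independence of the cells gives

$$
\operatorname{Var}_p\Big(\prod_a\widehat q_t(X_a)\Big)\le CL(mt)^2e^{CL(mt)^2}.
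$$

By Minkowski's inequality, $\widehat Q_T$ has conditional standard deviation at most $Ce^{CL(mT)^2}$. Choose

$$
T=\min\Big\{T_1,\ \frac{c_1}m\sqrt{\frac{\log N}L}\Big\},
$$

with $c_1$ small enough that this standard deviation is at most $CN^{1/4}$.

By (S5), the bias is at most $C(\kappa+N^{-cV/(Lm)})$. In particular, $Q_T$ is bounded by a constant on $\mathcal T_V$. The average of $\widehat Q_T$ over items therefore has standard deviation at most $CN^{-1/4}$, which is absorbed in the stated bound.

### C.4 Lower bound with finitely many items

Since $\mathcal M_N\ge c\kappa$ is already proved, it remains to show $\mathcal M_N\ge cN^{-C/m}$. Constant tables with values in $[1/4,3/4]$ belong to $\mathcal T_V$. Put $f(x)=F_m(x,\dots,x)$, and take $k,D,I$ as in Proposition S1.

Two cases are immediate.

- If $m$ is below a constant $m_0(R)$, use (S1). It applies because $f(3/4)-f(1/4)\ge1/2$ for large $V_0$.
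- If $k>\ell$, then $\log N\ge L/2$, so $N^{-2/m}\le e^{-L/m}\le C\min\{1,(m/L)^{(R-1)/2}\}\le C\kappa$.

Assume now that $m\ge m_0$ and $k\le\ell$. Let $P$ be a best approximation to $f$ on $I$ of degree at most $k$, with error $\eta\le1$. Bernstein's growth inequality bounds such a polynomial, normalized to be at most one on $[-1,1]$, by $\max_\pm|\zeta\pm\sqrt{\zeta^2-1}|^k\le e^{k|\zeta|}$ at any complex $\zeta$ (DeVore and Lorentz, 1993). Therefore $|P(1/2+z)|\le2e^{k|z|/D}$.

Direct differentiation gives

$$
f'(1/2+z)=c_B(1-4z^2)^{\lfloor(B-1)/2\rfloor}(1+\beta z),
$$

with $c_B\asymp\sqrt B$ and $\beta\in[-2,2]$. Hence $|f(1/2+z)|\le Ce^{CB|z|^2}$ for $|z|\le1$. For $B^{-1/2}\le y\le1$,

$$
\operatorname{Im}f(1/2+iy)=c_B\int_0^y(1+4s^2)^{\lfloor(B-1)/2\rfloor}ds\ge c\,e^{By^2/8}.
$$

Take $y=C_1\{B^{-1/2}+k/(BD)\}$ for a large constant $C_1$. Since $BD^2=mk/(16eR)$, a sufficiently large $m_0$ ensures $2y\le D$. Moreover, $By^2\ge C_1^2$ and $ky/D\le By^2/C_1$. It follows that $|(f-P)(1/2+iy)|\ge1$.

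Apply the two-constants theorem (Ransford, 1995) on the upper half-disc with center $1/2$ and radius $2y$. We have $|f-P|\le\eta$ on its diameter and $|f-P|\le Ce^{CBy^2}$ on its arc. The harmonic measure of the diameter at $1/2+iy$ is an absolute $\theta\in(0,1)$, so

$$
1\le\eta^\theta\big(Ce^{CBy^2}\big)^{1-\theta}.
$$

Finally, $By^2\le C(1+k/m)$, which gives $\eta\ge cN^{-C/m}$. Proposition S1 completes the proof. ∎

## D The Minimax Rate: Proof of Theorem 3

All constants in this section are absolute. Put $\rho=r^{-1}L^{-R/r}$.

### D.1 Lower bound

The Wasserstein risk is at least the forecast risk of any 1-Lipschitz score. Equation (S1) gives the term $N^{-1/2}$.

For the term $\rho$, use (S2). If $L\ge4r^2$, take $y=L/2$, $n=\lfloor(L/(4r^2))^{1/r}\rfloor$, and $h=n/r$. Otherwise take $y=0$ and $h=1/r$. In both cases $h\ge L^{1/r}/(8r)$.

Choose a 1-Lipschitz zigzag with $f((y+jh)/L)=(-1)^jh/(2L)$ for $0\le j\le r$. Its $r$th difference has absolute value $2^rh/(2L)$. The factor $2^r$ cancels, leaving

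$$
\mathcal E(f)\ge h/(6L)\ge\rho/48.
$$

For the middle term, suppose first that $k\le\ell$ in Proposition S1. Choose a 1-Lipschitz zigzag alternating between $\pm D/(k+1)$ at $k+2$ equally spaced points of $I$. No polynomial of degree $k$ approximates it with error below $D/(k+1)\ge c(\ell\log N)^{-1/2}$. If instead $k>\ell$, then $(\ell\log N)^{-1/2}\le C/\ell\le C\rho$.

### D.2 Upper bound

We use moment fitting, as Musco et al. (2025) and Liu (2027) do for binomial mixtures. The new steps are the bias and variance bounds for a product over unequal cells. Let

$$
T=\big\lfloor\min\{\rho^{-1},\sqrt{\ell\log N}\}/20\big\rfloor.
$$

If $T=0$, the claimed rate exceeds a constant and there is nothing to prove. Otherwise, $r!\ge(r/e)^r$ gives

$$
\epsilon:=(\pi T/L)^r/r!\le2^{-r}/L.
$$

Let $\mathcal G$ consist of the functions $g(x)=\sum_{j=0}^Ta_j\cos(\pi jx)$ with $\|g'\|_\infty\le1$. Parseval's identity gives $\sum_jj^2a_j^2\le1$. Convolving an even periodic extension with the Jackson kernel shows that every 1-Lipschitz function on $[0,1]$ is within $C/T$ of $\mathcal G$.

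For each item, put $q_j(x)=\mathsf e_R(i\pi jx/L)$ and $Y_j=\operatorname{Re}\prod_a\widehat q_j(X_a)$. Let $\bar Y_j$ be the average over items. Choose a probability law $\widehat\Lambda$ on $[0,1]$ minimizing

$$
\sup_{g\in\mathcal G}\Big|\sum_ja_j\bar Y_j-\int g\,d\widehat\Lambda\Big|.
$$

**Bias.** With $\partial$ denoting differentiation,

$$
\mathbb E_p\sum_ja_jY_j=\Big[\prod_a\mathsf e_R(p_a\partial/L)\,g\Big](0).
$$

On trigonometric polynomials with frequencies at most $\pi T$, Bernstein's inequality states that $\|g'\|_\infty\le\pi T\|g\|_\infty$. Together with Taylor's theorem, it gives, for $0\le h\le1/L$,

$$
\|\mathsf e_R(h\partial)g-g(\cdot+h)\|_\infty\le\epsilon\min\Big\{\|g\|_\infty,\frac{\|g'\|_\infty}{\pi T}\Big\}.
$$

These operators commute and have norm at most $1+\epsilon$. Replace them by translations one at a time. For $g\in\mathcal G$, this shows that the expectation differs from $g(\bar p)$ by at most $L\epsilon(1+\epsilon)^L/(\pi T)\le1/T$.

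The choice of $\widehat\Lambda$ and the Cauchy–Schwarz inequality now give

$$
\mathbb EW_1(\widehat\Lambda,\Lambda_\mu)\le\frac CT+2\Big(\frac1N\sum_{j=1}^T\frac{\mathbb EY_j^2}{j^2}\Big)^{1/2}. \tag{S6}
$$

**Variance.** Expanding $\widehat q_j$ in products of distinct centered calls gives

$$
\mathbb E_x|\widehat q_j|^2=\sum_{k=0}^R\frac{\{x(1-x)\}^k\,|q_j^{(k)}(x)|^2}{k!\,(R)_k}.
$$

Put $\alpha=\pi j/L$. We have

$$
|q_j^{(k)}|\le\alpha^k+\frac{\alpha^r}{(r-k)!},\qquad(R)_k\ge(R/e)^k,\qquad k!\,(R)_k\,(r-k)!^2\ge\frac{R!\,r!}{\binom rk}.
$$

Consequently,

$$
\mathbb E_x|\widehat q_j|^2\le(1+\epsilon)^2+2\big(e^{e\alpha^2/(4R)}-1\big)+2r2^r\epsilon^2\le(1+5/L)\,e^{2\alpha^2/R}.
$$

Multiplying over cells gives $\mathbb EY_j^2\le Ce^{2\pi^2j^2/\ell}$. This is bounded by a constant for $j\le\sqrt\ell$, and by $CN^{1/4}$ for all $j\le T$. The quantity under the square root in (S6) is therefore at most

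$$
C\big(N^{-1}+N^{-3/4}\ell^{-1/2}\big)\le C\Big(\frac1N+\frac1{\ell\sqrt N}\Big)\le C\Big(\frac1N+\frac1{\ell\log N}\Big).
$$

Since $1/T\le C\{\rho+(\ell\log N)^{-1/2}\}$, equation (S6) proves the upper bound. ∎
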